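\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Fix}{\textsc{Fix}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\title{Locality Theorems for Massively Parallel Computations\\ under the One Cycle vs.\ Two Cycles Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many lower bounds in the \emph{Massively Parallel Computation} (MPC) model rest on the conjecture that, with strongly sublinear memory per machine, telling one cycle from two takes $\Omega(\log n)$ rounds. Such bounds are usually derived one problem at a time, or only for component-stable algorithms.

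We show that the conjecture characterizes the power of the model on entire families of problems, with no stability assumption. We use it in its form for non-uniform randomized algorithms with polynomial total memory. Under this assumption we prove the following.
\begin{itemize}
\item Let a graph parameter be additive over connected components. Any approximation guarantee achieved for it in a constant number $R$ of rounds is also achieved by a linear combination of the numbers of induced subgraphs of diameter $2^{O(R)}$. On bounded-degree graphs the converse holds too. There, up to arbitrarily small additive error $\eta n$, constant-round MPC algorithms approximate additive parameters exactly as well as algorithms that make a constant number of queries.
\item On graphs whose components have at most $n^\delta$ vertices, for a small constant $\delta>0$, we determine up to a constant factor the round complexity of every polynomially bounded, integer-valued additive parameter.
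\item Let two $n$-vertex graphs have girth at least $2r+3$, and let each of their radius-$r$ neighborhoods have at most $n^\delta$ vertices and occur at least $n^{1-\delta}$ times. If they differ in their neighborhood counts or in an explicit parity invariant, then $O(\log 2r)$ rounds tell them apart. Otherwise $\Omega(\log r)$ rounds are needed. In particular, distinguishing \emph{any} two $d$-regular $n$-vertex graphs of girth at least $g$, for $d\ge2$, takes $\Omega(\log g)$ rounds.
\end{itemize}
\end{abstract}

\section{Introduction}

In the \emph{Massively Parallel Computation} (MPC) model~\cite{KSV10,GSZ11,BKS17}, an $n$-vertex graph is spread over machines that hold $n^{1-\epsilon}$ words each, and the cost of an algorithm is its number of communication rounds. One technique is available for every problem: if neighborhoods are small, all vertices can collect their radius-$r$ neighborhoods in $O(\log r)$ rounds by repeated doubling. But the model is not local. In a constant number of rounds it can sort, hash, sketch the whole input, and try polynomially many random seeds. A basic question is how much these global operations reveal about a graph.

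An unconditional answer is out of reach, since a super-constant lower bound for a problem in $\mathsf{P}$ would separate $\mathsf{NC}^1$ from $\mathsf{P}$~\cite{RVW18}. The usual substitute is the \emph{one cycle vs.\ two cycles conjecture}. Nanongkai and Scquizzato~\cite{NS20} tied this conjecture to the class $\mathsf{L}$, showed that with polynomial total memory more than a dozen problems are equivalent to the cycle problem, and asked for further lower bounds and equivalences. A list of reductions, however, does not say where hardness ends. Given a new problem, one would like a criterion that yields either an algorithm or a matching lower bound.

This paper gives such criteria for two families: parameters that are additive over components, and arbitrary properties of sufficiently homogeneous graphs of large girth. For the first family, in the settings described below, collecting neighborhoods is optimal. For the second, exactly one further technique helps, namely computing the sign of a permutation.

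\subsection{Summary of Contributions}

All lower bounds below assume Conjecture~\ref{cnj}, the cycle conjecture for non-uniform randomized algorithms with polynomial total memory. They hold for every local memory size $n^{1-\epsilon}$ and every polynomial total memory. Hidden constants, and the constant $\delta>0$, depend on these two exponents.

\begin{enumerate}
\item \textbf{Approximation in constant rounds.} A parameter is \emph{additive} if its value on a disjoint union is the sum of its values on the parts. Examples are the matching number, the independence number, the size of a maximum cut, and the logarithm of a partition function. Suppose that an algorithm with a constant number $R$ of rounds outputs a number between two additive parameters $f^-$ and $f^+$. Then there are coefficients $c_F$ such that
\[
f^-(G)\;\le\sum_{\operatorname{diam}(F)\le 2^{O(R)}} c_F\,\ind(F,G)\;\le\; f^+(G)\qquad\text{for all }G,
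\]
where $\ind(F,G)$ counts induced copies of $F$ (Theorem~\ref{thm:sandwich}). This covers additive and multiplicative error, and loses nothing in the guarantee.

\item \textbf{Constant rounds equal constant queries.} On bounded-degree graphs such a sum can be evaluated deterministically in $O(R)$ rounds with linear total memory, and it can be estimated by sampling. So for additive parameters on these graphs, constant-round algorithms gain nothing from randomness or from polynomial total memory. Up to arbitrarily small error $\eta n$, they do no better than algorithms that inspect a constant number of vertices (Corollary~\ref{cor:queries}).

\item \textbf{Exact computation.} Every additive parameter has a unique expansion $\sum_F c_F\ind(F,\cdot)$ over connected graphs $F$. Let it be integer-valued and polynomially bounded. On inputs whose components have at most $m\le n^\delta$ vertices, its round complexity is $\Theta(\log(2+D))$, where $D$ is the largest diameter of a graph with at most $m$ vertices and a nonzero coefficient (Theorem~\ref{thm:exact}). This covers the whole range from $O(1)$ to $\Theta(\log n)$.

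\item \textbf{Arbitrary properties of graphs of large girth.} Consider graphs of girth at least $2r+3$ in which each radius-$r$ neighborhood has at most $n^\delta$ vertices and occurs at least $n^{1-\delta}$ times. We define a parity invariant, the \emph{$r$-sign}. The neighborhood counts and the sign can be computed in $O(\log 2r)$ rounds. Two graphs that agree on both cannot be distinguished in $o(\log r)$ rounds, even with inverse polynomial advantage (Theorem~\ref{thm:girth}). Regular graphs have trivial sign, so any two of them with the same order and degree and with girth at least $g$ need $\Omega(\log g)$ rounds. The conjecture is a special case of this statement, and is therefore equivalent to it.
\end{enumerate}

We do not obtain a characterization of arbitrary properties of arbitrary graphs; see Section~\ref{sec:open}.

\subsection{Related Work}

The closest general result is the lifting theorem of Ghaffari, Kuhn, and Uitto~\cite{GKU19}. Under the cycle conjecture it turns lower bounds for the LOCAL model into MPC lower bounds, but only for \emph{component-stable} algorithms, whose output in one component does not depend on the others. Czumaj, Davies, and Parter~\cite{CDP21} revised that framework and showed that stability is a real restriction. Our algorithms output one global answer and may combine the components in any way.

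Lower bounds of the form $\Omega(\log D)$ for connectivity at diameter $D$ appear in~\cite{BDELM19,CC22,BLMOU23}. Lemma~\ref{lem:fix} is a version of the self-reduction used there.

Our results are analogues of Hanf's locality theorem for first-order logic~\cite{Hanf65,FSV95}. Anderson, van Melkebeek, Schweikardt, and Segoufin~\cite{AMSS12}, following Grohe and Schwentick~\cite{GS00}, derive locality theorems from lower bounds for $\mathsf{AC}^0$ by rewiring isomorphic neighborhoods layer by layer. Section~\ref{sec:twist} uses this idea, which also has a counterpart in~\cite{GKU19}. We combine it with commutators in the manner of Barrington~\cite{Bar89}; Miles~\cite{Miles14} used them to prove hardness of promise problems about products of even permutations. That the sign of a permutation defeats locality in logics with counting was observed by Niemist\"o; see~\cite{HS16}.

Two further ideas have known sources. Describing a locally tree-like graph by labeled half-edges is due to Bordenave and Caputo~\cite{BC15}. Theorem~\ref{thm:exact}, in which a linear combination is as hard as its hardest term, parallels a principle of Curticapean, Dell, and Marx~\cite{CDM17} in sequential counting complexity. To our knowledge, the characterizations in Sections~\ref{sec:additive} and~\ref{sec:girth} are new.

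\section{Preliminaries}

\subsection{The MPC Model}

Fix constants $\epsilon\in(0,1)$ and $c\ge3$. An \emph{$(\epsilon,c)$-algorithm} for $n$-vertex graphs is a randomized MPC algorithm with $n^{1-\epsilon}$ words per machine and $n^c$ words in total. A word has $O(\log n)$ bits. In each of $R\ge1$ rounds a machine computes arbitrarily on its data, and then sends and receives at most as many words as it can store. The answer appears on the first machine. An algorithm solves a problem if it is correct with probability at least $2/3$ on every valid input.

Algorithms are \emph{non-uniform}: the program of each machine may depend arbitrarily on $n$. This is the convention of~\cite{RVW18}, whereas~\cite{NS20} works with uniform classes. We require the resource bounds to be respected on all inputs, including those that violate a promise. Checking the loads before each round enforces this at a constant-factor cost.

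Sorting, table lookups, and summation of polynomially many items take $O(1)$ rounds~\cite{GSZ11}. So does making polynomially many copies of the data~\cite[Lemma~1]{NS20}. Logarithms are binary, and throughout
\[
\delta=\min\{\epsilon,1-\epsilon\}/20 .
\]

\begin{conjecture}[One cycle vs.\ two cycles]\label{cnj}
For all $\epsilon$ and $c$ there is $\beta>0$ such that, for all large $n$, every $(\epsilon,c)$-algorithm that decides whether an $n$-vertex graph is one cycle or two disjoint cycles takes at least $\beta\log n$ rounds.
\end{conjecture}

As in~\cite{NS20}, the two cycles may have any lengths. This makes the assumption formally weaker than the customary one, in which the lengths are equal. Corollary~\ref{cor:regular} shows that the two are equivalent.

Given an algorithm that accepts or rejects, let $p(X)$ be its acceptance probability when the vertices of the graph $X$ are named by a uniformly random bijection with $\{1,\dots,n\}$ and the input is laid out in sorted order. Thus $p(X)$ depends only on the isomorphism class of $X$. An algorithm that tells copies of $X$ from copies of $X'$ has $|p(X)-p(X')|\ge1/3$.

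\subsection{Graph-Theoretic Background}

Graphs are finite, simple, and undirected. Vertices may carry colors from a fixed finite set, which isomorphisms must preserve. We write $|G|$ for the number of vertices, $G+H$ for the disjoint union, and $tG$ for the union of $t$ copies of $G$. The number of vertex sets of $G$ that induce a copy of $F$ is $\ind(F,G)$.

The \emph{$r$-ball} of a vertex $v$ is the subgraph induced by the vertices within distance $r$ of $v$. Its isomorphism class, with $v$ as root, is the \emph{$r$-type} of $v$. The \emph{$r$-census} of a graph lists the number of vertices of each $r$-type. The distance between two edges is the least distance between an end of one and an end of the other.

\section{Massively Parallel Computations and Products of Permutations}\label{sec:twist}

This section identifies a change to a graph that fast algorithms cannot detect. It is the only place where the conjecture is used directly.

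\subsection{Hardness of Short Products}

In the problem $\Fix(w,h)$ we are given permutations $\sigma_1,\dots,\sigma_h$ of $\{1,\dots,w\}$ as tables, and must decide whether $\sigma_h\cdots\sigma_1$ fixes $1$. It is important that the next bound holds even for constant $h$.

\begin{lemma}\label{lem:fix}
Assume Conjecture~\ref{cnj}. For all $\epsilon,c$ there is $C'$ such that the following holds for all large $w$ and all $2\le h\le w$. If $\Fix(w,h)$ is solved in $R$ rounds with local memory $w^{1-\epsilon}$ and total memory $w^c$, then $\log h\le C'R$.
\end{lemma}

\begin{proof}
A product $\sigma$ maps $x$ to $y$ exactly when $(1\,y)\,\sigma\,(1\,x)$ fixes $1$, and the two transpositions can be absorbed into the outer factors. We run the algorithm for all pairs $x,y$ in parallel, with $O(\log w)$ repetitions each. This multiplies $h$ permutations in $R+O(1)$ rounds, with error probability at most $w^{-3}$.

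Take an instance of the cycle problem with $n'=\lfloor w/2\rfloor$ vertices. Let $\varphi$ be the permutation of its $2n'$ oriented edges that maps $(u,v)$ to $(v,x)$, where $x$ is the other neighbor of $v$. There are two cycles exactly when $\varphi^j$ fixes an oriented edge for some $0<j<n'$. A power with exponent at most $h^{i+1}$ is a product of $h$ powers with exponents at most $h^i$. Hence we obtain all powers below $n'$ in at most $2\log w/\log h$ stages of parallel multiplications.

This takes $O(R\log w/\log h)$ rounds. The local memory is at most $(n')^{1-\epsilon/2}$, and the total memory is a polynomial in $n'$ that does not depend on $h$ or $R$. By the conjecture the number of rounds is $\Omega(\log w)$, so $\log h=O(R)$.
\end{proof}

\subsection{Even Twists Are Invisible}

\begin{definition}
Let $A$ be a nonempty graph whose vertices are divided into layers $0,\dots,k$, some possibly empty, with every edge inside a layer or between consecutive layers. A \emph{bundle} of width $w$ and length $k$ in a graph $X$ is a family of $w$ vertex-disjoint subgraphs of $X$, each a copy of $A$, such that every other edge of $X$ meets the copies only in layers $0$ and $k$.
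\end{definition}

Write $(x,i)$ for vertex $x$ of copy $i$. To \emph{twist gap $j$} by a permutation $\pi$ is to replace every edge $\{(x,i),(y,i)\}$, with $x$ in layer $j-1$ and $y$ in layer $j$, by $\{(x,i),(y,\pi(i))\}$. Let $X^\pi$ be the result of twisting gap $1$ by $\pi$. Then
\begin{equation}\label{eq:twist}
\text{twisting each gap $j$ by $\pi_j$ gives a graph isomorphic to } X^{\pi_k\cdots\pi_1}.
\end{equation}
Indeed, for $1\le j<k$ rename each vertex $(y,i)$ of layer $j$ as $(y,\pi_k\cdots\pi_{j+1}(i))$. This straightens all gaps except the first, preserves the edges inside layers, and does not move layers $0$ and $k$.

\begin{lemma}\label{lem:twist}
Assume Conjecture~\ref{cnj}. For all $\epsilon,c$ there is $C$ such that the following holds for all large $n$ and every $R$-round $(\epsilon,c)$-algorithm. If an $n$-vertex graph $X$ has a bundle of width $w\ge n^{1-\epsilon/2}$ and length $k$, where $2^{CR}\le k\le n$, then $|p(X)-p(X^\pi)|\le n^{-c}$ for every even permutation $\pi$.
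\end{lemma}

\begin{proof}
Suppose not. An even permutation is a product of at most $w\le n$ three-cycles. So there are a permutation $\theta$ and a three-cycle $z$ with
\[
|p(X^\theta)-p(X^{z\theta})|>n^{-c-1}.
\]
Put $a=w-1$ and $b=w$, and number the copies so that $z=((1\,a)(1\,b))^2$.

Let $h=\min\{\lfloor(k-5)/4\rfloor,\,w-2\}$, and take an instance of $\Fix(w-2,h)$ with product $\sigma$. Extend its permutations so that they fix $a$ and $b$. Since $\sigma(1\,a)\sigma^{-1}$ is the transposition of $\sigma(1)$ and $a$,
\[
\bigl(\sigma\,(1\,a)\,\sigma^{-1}\,(1\,b)\bigr)^2\,\theta=
\begin{cases} z\theta&\text{if }\sigma(1)=1,\\ \theta&\text{otherwise.}\end{cases}
\]
The left side is a product of $4h+5\le k$ factors. Each is an input permutation, the inverse of one, or a fixed permutation. Pad the product with identities and twist the $k$ gaps by these factors. With $X$ built into the programs of the machines, this takes $O(1)$ rounds. By~\eqref{eq:twist} the result is isomorphic to $X^{z\theta}$ or to $X^\theta$, according to the answer.

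Now make $O(n^{2c+2})$ copies of the result, and rename the vertices of each copy independently by sorting random keys. Keys of $O(\log n)$ bits make the renaming uniform up to statistical error $n^{-c-2}$. Sort each copy, run the given algorithm on it, and compare the fraction of accepting runs with the midpoint of $p(X^\theta)$ and $p(X^{z\theta})$. By Chebyshev's inequality this solves $\Fix(w-2,h)$ in $R+O(1)$ rounds.

For large $n$ the local memory satisfies $n^{1-\epsilon}\le(w-2)^{1-\epsilon/2}$, and the total memory is a fixed polynomial in $w$. Lemma~\ref{lem:fix} gives $\log h=O(R)$. But if $C\ge5$ then $h\ge k^{1/3}$, because $32\le k\le n\le w^2$. This is a contradiction when $C$ is large enough.
\end{proof}

The restriction to even permutations is necessary, as we shall see in Section~\ref{sec:sign}.

\section{The Round Complexity of Additive Parameters}\label{sec:additive}

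Let $\cG$ be a class of graphs closed under induced subgraphs and disjoint unions, such as all graphs, the planar graphs, or the graphs of degree at most $d$. An isomorphism-invariant function $f\colon\cG\to\mathbb{R}$ is \emph{additive} if $f(G+H)=f(G)+f(H)$.

Let $\cF_r$ be the set of connected graphs in $\cG$ of diameter at most $r$, up to isomorphism. A parameter is \emph{$r$-local} if it has the form $\sum_{F\in\cF_r}c_F\ind(F,\cdot)$ with real coefficients. On each graph this sum is finite. We write $G\equiv_r H$ if $\ind(F,G)=\ind(F,H)$ for all $F\in\cF_r$. This implies $|G|=|H|$.

\subsection{Exchanges}

Let $v$ be a vertex of $Z\in\cG$, let $B$ be its $r$-ball, and let $A=B-v$. An \emph{$r$-exchange with collar $A$} replaces a union of components isomorphic to one side of
\[
Z+A\quad\longleftrightarrow\quad(Z-v)+B
\]
by the other side. In effect, $v$ moves from $Z$ to a spare copy of its surroundings.

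\begin{lemma}\label{lem:exchange}
In the setting of Lemma~\ref{lem:twist}, let $2^{CR}<r\le n$ and $w\ge n^{1-\epsilon/2}$. If the graphs
\[
X=Z+wA+Y\qquad\text{and}\qquad X'=(Z-v)+B+(w-1)A+Y
\]
have $n$ vertices, where $Y$ is arbitrary, then $|p(X)-p(X')|\le n^{-c}$.
\end{lemma}

\begin{proof}
If $A$ is empty, the two graphs are isomorphic. Otherwise let layer $j$ of $A$ consist of the vertices at distance $j+1$ from $v$ in $Z$. The copy of $A$ inside $Z$, numbered $1$, and the $w$ spare copies form a bundle of length $r-1$.

Twist its first gap by $(1\,2)(3\,4)$. Then $v$ and layer $0$ of copy $1$, together with the deeper layers of copy $2$, form $B$. Layer $0$ of copy $2$, together with the remainder of $Z$, forms $Z-v$. Copies $3$ and $4$ again form $2A$. The result is isomorphic to $X'$, and Lemma~\ref{lem:twist} applies.
\end{proof}

The next lemma is purely combinatorial. It says that exchanges connect any two graphs with the same local counts, in the presence of an auxiliary graph that is restored at the end.

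\begin{lemma}\label{lem:catalyst}
If $G,H\in\cG$ and $G\equiv_r H$, then there is $J\in\cG$ such that finitely many $r$-exchanges turn $G+J$ into $H+J$.
\end{lemma}

\begin{proof}
Work in the free abelian group on the isomorphism classes of connected graphs in $\cG$, and identify a graph with the sum of its components. For connected $F$, the function $\ind(F,\cdot)$ extends linearly to this group. Let $\Lambda$ be the subgroup generated by the elements $Z+A-(Z-v)-B$.

If $F\in\cF_r$, then $\ind(F,\cdot)$ vanishes on $\Lambda$. Indeed, an induced copy of $F$ in $Z$ that contains $v$ lies inside $B$, so
\[
\ind(F,Z)-\ind(F,Z-v)=\ind(F,B)-\ind(F,A).
\]

Next, every graph is congruent modulo $\Lambda$ to an integer combination of members of $\cF_r$. To see this, let $Z$ be connected with diameter greater than $r$, and choose $v$ whose $r$-ball is not all of $Z$. Then $Z$ is congruent to $(Z-v)+B-A$. These three graphs have fewer vertices than $Z$, so induction applies.

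Thus $G-H$ is congruent to a finite sum $\sum_{F\in\cF_r}a_FF$. Suppose some $a_F$ is nonzero, and take such an $F$ with the most vertices. Applying $\ind(F,\cdot)$ gives $a_F=\ind(F,G)-\ind(F,H)=0$, a contradiction. Hence $G-H\in\Lambda$.

Write $G-H=\sum_{i=1}^T(P_i-Q_i)$, where $P_i$ and $Q_i$ are the two sides of an exchange, in either order. Put $J=\sum_iP_i$. The $T$ exchanges turn $G+J$ into $G+\sum_iQ_i=H+J$.
\end{proof}

\subsection{Approximation in a Constant Number of Rounds}

Let $f^-$ and $f^+$ be additive. An algorithm \emph{estimates} $(f^-,f^+)$ if, on every $n$-vertex $X\in\cG$, with probability at least $2/3$ it outputs a number in
\[
[\,f^-(X)-o(n),\ f^+(X)+o(n)\,].
\]
An $\alpha$-approximation of $f$ corresponds to the pair $(\alpha f,f)$. Additive error $\eta n$ corresponds to $f^\pm(X)=f(X)\pm\eta|X|$.

\begin{theorem}\label{thm:sandwich}
Let $f^-,f^+$ be additive parameters on $\cG$, and let $R$ and $r$ denote positive integer constants.
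\begin{enumerate}
\item[(a)] Assume Conjecture~\ref{cnj}. If $R$-round $(\epsilon,c)$-algorithms estimate $(f^-,f^+)$ for all large $n$, then $f^-\le g\le f^+$ on $\cG$ for some $r$-local parameter $g$ with $r=2^{O(R)}$. The hidden constant depends only on $\epsilon$ and $c$.
\item[(b)] If $\cG$ has bounded degree and $f^-\le g\le f^+$ for some $r$-local $g$, then for every $\epsilon$ a deterministic algorithm estimates $(f^-,f^+)$ in $O(\log 2r)$ rounds, with local memory $n^{1-\epsilon}$ and total memory $O(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $r=\lfloor2^{CR}\rfloor+1$, with $C$ from Lemma~\ref{lem:twist}. We first show that
\begin{equation}\label{eq:key}
G\equiv_r H\quad\Longrightarrow\quad f^-(G)\le f^+(H).
\end{equation}
Suppose that $G,H$ violate this. Take $J$ and $T$ exchanges from Lemma~\ref{lem:catalyst}, and let $Y$ be the disjoint union of their collars. None of these objects depends on $n$. For large $n$ put $w=\lceil n^{1-\epsilon/2}\rceil$ and $t=\lfloor(n-|J|-w|Y|)/|G|\rfloor$. For $0\le j\le t$ let
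\[
X_j=(t-j)G+jH+J+wY+I,
\]
where $I$ consists of fewer than $|G|$ isolated vertices and brings the order to $n$. These graphs belong to $\cG$. By additivity,
\[
f^-(X_0)-f^+(X_t)\ge t\bigl(f^-(G)-f^+(H)\bigr)-O(w)=\Omega(n).
\]
Comparing the estimate with a threshold therefore gives an $R$-round test with $p(X_0)-p(X_t)\ge1/3$.

On the other hand, $T$ exchanges turn $X_j$ into $X_{j+1}$, and $w$ spare copies of each collar are present throughout. Lemma~\ref{lem:exchange} gives $|p(X_0)-p(X_t)|\le tTn^{-c}=o(1)$. This contradiction proves~\eqref{eq:key}.

For an integer $m$, consider the finite system of inequalities
\begin{equation}\label{eq:lp}
f^-(Z)\le\sum_{F\in\cF_r}c_F\ind(F,Z)\le f^+(Z)\qquad(Z\in\cG,\ |Z|\le m)
\end{equation}
in the unknowns $c_F$. If it is infeasible, Farkas' lemma gives $y_Z,y'_Z\ge0$ with
\[
\sum_Z(y_Z-y'_Z)\ind(F,Z)=0\ \text{ for all }F\in\cF_r,
\qquad
\sum_Zy_Zf^-(Z)>\sum_Zy'_Zf^+(Z).
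\]
The equations and the sign constraints define a rational polyhedral cone. Rational points are dense in it, so we may take $y$ and $y'$ integral. Then $G=\sum_Zy_ZZ$ and $H=\sum_Zy'_ZZ$ contradict~\eqref{eq:key}. Hence~\eqref{eq:lp} has a solution $c^{(m)}$ for every $m$.

The constraint for $Z=F$ contains $c_F$ with coefficient $1$, and otherwise only unknowns of smaller graphs. By induction on $|F|$, each sequence $(c_F^{(m)})_{m\ge|F|}$ is bounded. A diagonal subsequence converges in every coordinate. Each constraint involves finitely many unknowns, so the limit satisfies all the constraints and defines $g$.

(b) The $r$-balls have bounded size, so all vertices collect them by repeated doubling in $O(\log 2r)$ rounds with linear memory. In the input $X$, vertex $v$ computes its \emph{share}
\[
\sum_{S\ni v,\ X[S]\in\cF_r}c_{X[S]}/|S|
\]
to precision $1/n$. The exact shares add up to $g(X)$, so it remains to sum.
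\end{proof}

On bounded-degree graphs the theorem decides whether constantly many rounds suffice. They do exactly when some $r$-local parameter lies between $f^-$ and $f^+$. The optimal number of rounds is then $\Theta(\log 2r)$ for the least such $r\ge1$.

In the bounded-degree query model~\cite{GR02}, an algorithm knows $n$ and may ask for the color and the neighbors of any vertex.

\begin{corollary}\label{cor:queries}
Assume Conjecture~\ref{cnj}, let $\cG$ have bounded degree, and let $f^-,f^+$ be additive. Consider the task of returning a number in $[f^-(X)-\eta n,\,f^+(X)+\eta n]$ with probability at least $2/3$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eta>0$, the task is solved in $O(1)$ rounds by $(\epsilon,c)$-algorithms, for some $\epsilon$ and $c$.
\item[(ii)] For every $\eta>0$, the task is solved with $O(1)$ queries.
\end{enumerate}
\end{corollary}

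\begin{proof}
A query takes $O(1)$ rounds, so (ii) implies (i). Conversely, apply Theorem~\ref{thm:sandwich}(a) to the parameters $f^\pm(X)\pm\eta|X|/2$. The set $\cF_r$ is finite, so the shares of the vertices are bounded by a constant. By Chebyshev's inequality, the shares of $O(1)$ random vertices determine $g(X)$ to within $\eta n/2$ with probability $2/3$. Each share takes $O(1)$ queries.
\end{proof}

Thus super-constant query lower bounds for such tasks become super-constant round lower bounds. A broad source of them is Yoshida's work on bounded-degree constraint satisfaction~\cite{Yos11}, whose instances can be encoded as colored graphs. Note also that an algorithm that finds a large cut or independent set can report its size in $O(1)$ more rounds. So the lower bounds apply to the corresponding search problems.

\subsection{Exact Computation}

Every additive $f$ has a unique expansion $f=\sum_Fc_F\ind(F,\cdot)$ over all connected $F\in\cG$. Indeed, the value $f(F)$ determines $c_F$ from the coefficients of smaller graphs, and additivity extends the identity to disconnected graphs. Let $D_f(m)$ be the largest diameter of a graph $F$ with $|F|\le m$ and $c_F\ne0$, or $0$ if there is none.

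\begin{theorem}\label{thm:exact}
Assume Conjecture~\ref{cnj}. Let $f$ be additive, integer-valued, and polynomially bounded, and let $m=m(n)\le n^\delta$. For $(\epsilon,c)$-algorithms, computing $f$ on the $n$-vertex graphs in $\cG$ whose components have at most $m$ vertices takes $\Theta(\log(2+D_f(m)))$ rounds.
\end{theorem}

\begin{proof}
Let $D=D_f(m)$. For the upper bound, every vertex collects its $D$-ball by repeated doubling, which needs $O(m^3)$ words per vertex. It then adds up $c_{X[S]}$ over the connected sets $S$ in which it has the smallest name. Every such set with a nonzero coefficient lies in its ball. The results are summed. Since $f$ is polynomially bounded, all arithmetic can be done modulo a number of $O(\log n)$ bits.

For the lower bound, suppose that $R$ rounds suffice and that $r=D-1>2^{CR}$. Let $Z$ be a smallest graph with $c_Z\ne0$ and diameter greater than $r$, so that $|Z|\le m$. Choose $v$ whose $r$-ball $B$ is not all of $Z$, and put $A=B-v$. Then
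\[
f(Z)+f(A)-f(Z-v)-f(B)=\sum_Sc_{Z[S]},
\]
where $S$ ranges over the connected sets that contain $v$ and are not contained in $B$. Each such set induces a graph of diameter greater than $r$. By the minimality of $Z$, the sum equals $c_Z\ne0$.

Take $X$ and $X'$ as in Lemma~\ref{lem:exchange}, with $w=\lceil n^{1-\epsilon/2}\rceil$ and with $Y$ made of isolated vertices. This is possible because $(w+1)m\le n$. Both graphs are valid inputs and $f(X)\ne f(X')$, which contradicts that lemma. Hence $D\le2^{CR}+1$.
\end{proof}

For example, the number of induced $\ell$-cycles has $D_f(m)=\lfloor\ell/2\rfloor$ for $m\ge\ell$. The matching number has $D_f(m)=m-1$, because every path with at least two vertices has coefficient $\pm1$.

\section{Arbitrary Properties of Graphs of Large Girth}\label{sec:girth}

The hard inputs of Section~\ref{sec:additive} have many small components. We now compare two given graphs, which may be connected, without adding anything to them.

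\begin{definition}
An $n$-vertex graph is \emph{$r$-homogeneous} if it has girth at least $2r+3$, all its $r$-balls have at most $n^\delta$ vertices, and every $r$-type that occurs in it occurs at least $n^{1-\delta}$ times.
\end{definition}

\subsection{A Non-Local Invariant}\label{sec:sign}

The cycle conjecture is false for \emph{directed} cycles. A permutation of $n$ points with $j$ cycles has parity $n-j$, and its parity is found in $O(1)$ rounds by counting inversions. The same applies to undirected cycles colored $0,1,2,0,1,2,\dots$. We now give the general form of this invariant.

Let $G$ have girth at least $2r+3$, where $r\ge1$. Split every edge $uv$ into two \emph{half-edges}, one at each end. Let $S$ and $T$ be the $(r-1)$-types of $u$ and $v$ in $G-uv$; these are rooted trees. The half-edge at $u$ has \emph{kind} $(S,T)$, and the one at $v$ has the \emph{opposite} kind $(T,S)$. The \emph{class} of the edge is the unordered pair $\{S,T\}$, and it is \emph{symmetric} if $S=T$. The $r$-type of a vertex determines how many half-edges of each kind it has.

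Fix once and for all a linear order on $r$-types. An \emph{ordering} of $G$ consists of a linear order on the vertices of each type and, at each vertex, a linear order on its half-edges of each kind. It arranges all half-edges of a given kind in a list: first by the type of their vertex, then by vertex, and then by the order at that vertex.

For an asymmetric class $t$, the edges of class $t$ match two such lists. They thus define a permutation of positions, up to inversion. Let $s_t\in\mathbb{F}_2$ be its parity, and let $s=(s_t)_t$ be the \emph{parity vector} of the ordering.

\begin{lemma}\label{lem:sign}
The parity vectors of all orderings of $G$ form a coset of a subspace $W$ that depends only on the $r$-census of $G$.
\end{lemma}

\begin{proof}
Any two orderings are connected by transpositions of consecutive elements, and these come in two sorts. Transposing two consecutive half-edges of one kind at a vertex flips the coordinate of their class, if that class is asymmetric, and nothing else. Transposing two consecutive vertices of one type exchanges, in each list, two adjacent blocks of some common length $\ell$. This has parity $\ell^2\equiv\ell\pmod 2$. So it adds to $s_t$ the number of half-edges of class $t$ at a vertex of that type.

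In both cases the added vector is independent of the current ordering, and the census determines which vectors are available. Let $W$ be their span.
\end{proof}

We call this coset the \emph{$r$-sign} of $G$. It is an isomorphism invariant. For the three-colored cycles above and $r=1$, there are three classes and $W$ consists of the vectors of even weight. For a given number of vertices, the sign then records the parity of the number of cycles.

\subsection{Switches}\label{sec:switch}

Throughout this subsection $n$ is large, and $G$ and $H$ are $r$-homogeneous graphs with the same $r$-census and the same $r$-sign. Choose orderings with equal parity vectors, and use them to identify the vertices and half-edges of $G$ with those of $H$. From now on each half-edge keeps its kind as a label.

A \emph{pairing} matches every half-edge with one of the opposite kind, and so defines a multigraph. It is \emph{good} if it has no cycle of length at most $2r$, counting loops and parallel edges as cycles. Both $G$ and $H$ are good pairings. A set of edges in a good pairing is \emph{scattered} if its edges are pairwise at distance at least $2r$.

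A \emph{switch} replaces two edges $\{a,a'\}$ and $\{b,b'\}$, where the half-edges $a$ and $b$ have the same kind, by $\{a,b'\}$ and $\{b,a'\}$. Its reverse is also a switch.

Put $\Delta=n^\delta$. There are at most $\Delta$ types and all degrees are at most $\Delta$, so at most $\Delta^2$ classes occur. Each has at least $n/(2\Delta)$ edges, and this number is the same in all pairings.

\begin{lemma}\label{lem:basic}
Let $K$ be a good pairing.
\begin{enumerate}
\item[(i)] The kind of every half-edge, computed in $K$, equals its label. At most $\Delta^4$ edges are at distance less than $2r+2$ from any given vertex.
\item[(ii)] Given fewer than $n/(2\Delta^5)$ vertices, every class has an edge at distance at least $2r+2$ from all of them.
\item[(iii)] If $Q$ is scattered, then every pairing obtained by re-pairing the half-edges of $Q$ is good, and the edges that replace $Q$ are scattered in it.
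\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a half-edge $a$, let $U_j(a)$ be the colored tree of non-backtracking walks of length at most $j$ that start at the vertex of $a$ and do not leave through $a$. We claim that for $j\le r-1$, in every pairing, $U_j(a)$ is the first component of the label of $a$, truncated at depth $j$.

This is clear for $j=0$. For $j>0$, the subtrees of the root are the trees $U_{j-1}(b')$, where $b$ ranges over the other half-edges at that vertex and $b'$ is the partner of $b$. The label of $b'$ is determined by that of $b$. By induction, $U_j(a)$ is therefore the same as in $G$, where the claim holds by definition. As $K$ is good, these trees are the actual neighborhoods, which proves the first statement.

It follows that the tree of non-backtracking walks of length at most $r$ from any vertex is also the same as in $G$. So $r$-balls in $K$ have at most $\Delta$ vertices. Hence at most $\Delta^3$ vertices lie within distance $2r+1\le3r$ of a given one, and they meet at most $\Delta^4$ edges.

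(ii) This follows from (i), since a class has at least $n/(2\Delta)$ edges.

(iii) In $K-Q$, the $2|Q|$ ends of the edges of $Q$ are pairwise at distance at least $2r$. For ends of different edges this holds by assumption, and for the ends of one edge it holds because $K$ is good. After re-pairing, any cycle through a replacement edge contains a path of $K-Q$ between two distinct ends. So does any path between two replacement edges.
\end{proof}

\begin{lemma}\label{lem:path}
There is a sequence of good pairings $G=K_0,K_1,\dots,K_T=H$ with $T\le n^4$ such that every step switches a scattered pair of edges and every class is switched an even number of times.
\end{lemma}

\begin{proof}
Using Lemma~\ref{lem:basic}(ii), greedily choose a scattered set $P$ in $H$ with $N=\lfloor4\Delta^4\rfloor+1$ edges of each class. This is possible because $|P|=O(\Delta^6)$ and $11\delta<1$.

Starting from $K=G$, we install the edges of $H\setminus P$ one at a time and \emph{freeze} each after installing it. Frozen edges are never switched again. At least $N$ edges of each class are unfrozen at all times.

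Let $e=\{a,a'\}$ be the next edge, with ends $u$ and $u'$. If $e\in K$, freeze it. Otherwise call a path from $u$ to $u'$ \emph{short} if its length is at most $2r+1$. We first destroy all short paths. A short path cannot consist of frozen edges, since together with $e$ it would form a cycle of length at most $2r+2$ in $H$. Take an unfrozen edge $f$ on it. By Lemma~\ref{lem:basic}(i) and the choice of $N$, some unfrozen edge $f'$ of the same class is at distance at least $2r+2$ from $u$, from $u'$, and from both ends of $f$. Switch $f$ and $f'$.

We claim that no short path uses a new edge. Such a path would pass through an end $x$ of $f'$ along the new edge at $x$. On the other side of $x$ it would follow old edges, until it reached $u$ or $u'$ or traversed the other new edge. The vertices $u$, $u'$, and the ends of $f$ are too far from $x$. So this stretch would end at the other end of $f'$, and would have length at least $2r$ because $K$ is good. With the two new edges, the path would have length at least $2r+2$. This proves the claim.

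The set of edges lying on short paths has therefore lost $f$ and gained nothing. After at most $n^2/2$ switches, $u$ and $u'$ are at distance at least $2r+2$. The edges containing $a$ and $a'$ are then scattered. They are unfrozen, because they are not edges of $H$. Switch them to create $e$, and freeze it.

Once all of $H\setminus P$ is installed, the current pairing arises from $H$ by re-pairing $P$. At most $|P|$ further switches reach $H$, and by Lemma~\ref{lem:basic}(iii) each acts on a scattered pair.

It remains to consider parities. A switch in an asymmetric class $t$ flips $s_t$. Since $G$ and $H$ have the same parity vector, each such class was switched an even number of times. If a symmetric class was switched an odd number of times, take a scattered pair of its edges in $H$. Their four half-edges can be matched in three ways, and any two of these differ by a switch. Append three switches that go through these matchings and return to $H$. The total number of steps is at most $n^4$.
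\end{proof}

A single switch is an odd twist, so Lemma~\ref{lem:twist} does not apply to it. A \emph{double switch} performs two switches on four scattered edges of one class. We replace the sequence above by one made of double switches.

\begin{lemma}\label{lem:double}
At most $n^5$ double switches turn $G$ into $H$, passing only through good pairings.
\end{lemma}

\begin{proof}
Let $K$ be good and let $M$ be a set of classes. An \emph{$M$-correction} $E$ of $K$ consists of one switch in each class of $M$, such that the $2|M|$ edges involved are scattered. Let $K^E$ be the result of performing these switches. Corrections exist by Lemma~\ref{lem:basic}(ii).

If $E_1$ and $E_2$ are $M$-corrections of $K$, then at most $2\Delta^2$ double switches turn $K^{E_1}$ into $K^{E_2}$. To see this, use Lemma~\ref{lem:basic}(ii) to choose a third $M$-correction $E_3$ such that both $E_1\cup E_3$ and $E_2\cup E_3$ act on scattered sets of $4|M|$ edges. For one class at a time, undo the switch of $E_1$ and perform the switch of $E_3$. By Lemma~\ref{lem:basic}(iii) each such step is a double switch. Then pass from $E_3$ to $E_2$ in the same way.

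Now take the sequence of Lemma~\ref{lem:path}, and let $M_i$ be the set of classes switched an odd number of times in the first $i$ steps. Let step $i$ be the switch $\tau$, in class $t$. Choose a correction $E$ of $K_{i-1}$ for the set $M_{i-1}\setminus\{t\}=M_i\setminus\{t\}$, with all its edges at distance at least $2r$ from those of $\tau$. Then
\[
K_{i-1}^{E\cup\{\tau\}}=K_i^{E}\quad\text{if }t\in M_{i-1},
\qquad
K_{i-1}^{E}=K_i^{E\cup\{\tau^{-1}\}}\quad\text{if }t\in M_i .
\]
In either case one pairing results both from an $M_{i-1}$-correction of $K_{i-1}$ and from an $M_i$-correction of $K_i$. Since $M_0=M_T=\emptyset$, we get from $G$ to $H$ with at most $2\Delta^2(T+1)\le n^5$ double switches.
\end{proof}

\subsection{The Classification}

We can now combine the results of this section.

\begin{theorem}\label{thm:girth}
For all $\epsilon,c$ there is $C$ such that the following holds for all large $n$, all $1\le r\le n$, and all $r$-homogeneous $n$-vertex graphs $G$ and $H$.
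\begin{enumerate}
\item[(a)] If they differ in $r$-census or in $r$-sign, then a deterministic $(\epsilon,c)$-algorithm tells them apart in $C\log 2r$ rounds.
\item[(b)] Assume Conjecture~\ref{cnj}. If they agree in both, then every $(\epsilon,c)$-algorithm with at most $(\log r)/C$ rounds has $|p(G)-p(H)|\le n^{-c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Collect all $r$-balls by repeated doubling. Sorting by type gives the census. Sorting the half-edges, with the ordering given by vertex names, gives the lists of Section~\ref{sec:sign}. Counting inversions over all pairs of edges gives a parity vector, using $O(n^{2+2\delta})$ words. The census and this vector occupy $O(n^{3\delta})$ words. So one machine can hold them, and by Lemma~\ref{lem:sign} it can determine the sign.

(b) By Lemma~\ref{lem:double}, it suffices to show that a double switch in a good pairing $K$ changes $p$ by at most $n^{-c-5}$. Write its four edges as $\{a_i,a_i'\}$ for $1\le i\le4$, in such a way that all $a_i$ have the same kind $(S,T)$ and the double switch permutes their partners by $(1\,2)(3\,4)$. By Lemma~\ref{lem:basic}(ii), and since $5\delta<\epsilon/2$, these edges extend to a scattered set of $w=\lceil n^{1-\epsilon/2}\rceil$ edges $\{a_i,a_i'\}$ with every $a_i$ of kind $(S,T)$.

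For each $i$, take the vertex of $a_i$ as layer $0$. Take the levels of the copy of $T$ rooted at the vertex of $a_i'$, which exists by Lemma~\ref{lem:basic}(i), as layers $1,\dots,r$. These $w$ trees are isomorphic. They are vertex-disjoint, since a common vertex would put two of the edges within distance $2r-2$. Every edge at a vertex of layers $1,\dots,r-1$ belongs to the tree of that vertex. So the trees form a bundle of width $w$ and length $r$, and the double switch is its twist by $(1\,2)(3\,4)$. Now apply Lemma~\ref{lem:twist} with $c+5$ in place of $c$.
\end{proof}

An $r$-homogeneous graph is also homogeneous at every smaller radius. So let $r$ be the first radius at which the census or the sign of two graphs differ. If both graphs are $r$-homogeneous, then under the conjecture telling them apart takes $\Theta(\log 2r)$ rounds.

\begin{corollary}\label{cor:regular}
Conjecture~\ref{cnj} is equivalent to the following statement. For all $\epsilon,c$, all large $n$, and all $d\ge2$ and $g\ge3$, telling apart any two uncolored $d$-regular $n$-vertex graphs of girth at least $g$ takes $\Omega(\log g)$ rounds, with a constant that depends only on $\epsilon$ and $c$.
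\end{corollary}

\begin{proof}
Assume the conjecture. We may suppose that $g$ exceeds any given constant. Put $r_0=\lfloor(g-3)/2\rfloor$. At every radius $r\le r_0$ there is a single type and a single class, which is symmetric. So the census and the sign agree, and it remains to choose $r$ so that balls have at most $n^\delta$ vertices.

If $d=2$, take $r=\min\{r_0,\lfloor(n^\delta-1)/2\rfloor\}$ and note that $g\le n$. If $d\ge3$, then $n\ge(d-1)^{r_0}$, while an $r$-ball has at most $(d+1)^r\le(d-1)^{2r}$ vertices; take $r=\lfloor\delta r_0/2\rfloor$. In both cases $\log r=\Omega(\log g)$, and Theorem~\ref{thm:girth}(b) applies.

Conversely, apply the statement to one cycle of length $n$ and two cycles of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
\end{proof}

As an illustration, let $d-1$ be a prime congruent to $1$ modulo $4$. Lubotzky, Phillips, and Sarnak~\cite{LPS88} construct infinitely many $d$-regular graphs $X$ of girth $\Omega(\log|X|)$ in which all eigenvalues but the largest have absolute value at most $2\sqrt{d-1}$. A cut of $X+X$ then contains at most a fraction $1/2+1/\sqrt d$ of the edges, whereas the bipartite double cover of $X$ has a cut containing all edges. By the corollary, separating these two cases takes $\Omega(\log\log n)$ rounds for infinitely many $n$.

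Finally, for bounded degree and constant radius, one small forest removes both the frequency condition and the sign.

\begin{corollary}
Assume Conjecture~\ref{cnj}. Fix $\epsilon,c,d,R$ and an integer $r\ge2^{CR}$, with $C$ from Theorem~\ref{thm:girth}. For large $n$ there is a forest $J$ with $O(n^{1-\delta})$ vertices that has the following property. Let $G$ and $H$ have $n-|J|$ vertices, degree at most $d$, girth at least $2r+3$, and the same $r$-census. Then every $R$-round $(\epsilon,c)$-algorithm has $|p(G+J)-p(H+J)|\le n^{-c}$.
\end{corollary}

\begin{proof}
Let $J$ consist of $\lceil n^{1-\delta}\rceil$ copies of every colored tree of degree at most $d$ and radius at most $r$. Every type of $G$ occurs in $J$, so $G+J$ and $H+J$ are $r$-homogeneous, and they have the same census.

Every class also occurs in $J$. For an asymmetric class $t$, switch corresponding edges of class $t$ in two copies of one tree. This gives an isomorphic graph and flips only $s_t$. Hence $W$ is the whole space, the signs agree, and Theorem~\ref{thm:girth}(b) applies.
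\end{proof}

\section{Open Problems}\label{sec:open}

The main question left open concerns arbitrary properties of graphs with short cycles. Section~\ref{sec:additive} handles such graphs only in the presence of many copies, and the switches of Section~\ref{sec:switch} would break their short cycles. We do not know whether these graphs have further non-local invariants that can be computed in $O(1)$ rounds. We also do not know whether Corollary~\ref{cor:queries} extends to all parameters that change by $O(1)$ when one edge changes.

On graphs of unbounded degree, Theorem~\ref{thm:sandwich} gives only a necessary condition, because a local parameter may be hard to evaluate when balls do not fit in a machine. A matching criterion would have to take the memory exponents into account.

Finally, our reductions are non-uniform and use polynomial total memory. It would be valuable to derive the same characterizations from the cycle conjecture for uniform algorithms, or for algorithms with linear total memory.

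\end{document}
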